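# On the Incompatibility of Approximate Privacy and Approximate Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the conflict between differential privacy and fairness survives when both are relaxed. A theorem of Cummings, Gupta, Kimpara and Morgenstern says that a purely private algorithm cannot always return an exactly fair classifier of non-trivial accuracy. We show that the conflict persists under $(\epsilon,\delta)$-privacy for every finite $\epsilon$, with a constant tolerance for unfairness, and when the algorithm may usually fail. For every class of infinite Littlestone dimension, we give distributions on which any two of privacy, exact fairness and optimal accuracy are attainable. Yet in the worst case, a private algorithm with $n$ samples has probability at most $n\delta/2$ of improving, by any fixed margin, on a mixture of a maximally unfair classifier and a constant. Our bound, as a function of the margin, is exact for thresholds. We then determine, for every hypothesis class, the order of the least $\delta$ at which privacy and fairness become compatible.

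## 1 Introduction

A lender who trains a model on past applications has two obligations. The model should not reveal the records it was trained on, and it should approve qualified applicants from different groups at the same rate. The first is usually formalized as differential privacy and the second as equal opportunity.

Theorem 1 of Cummings et al. [2019] states that no algorithm meets both obligations while beating every constant classifier. The theorem takes each requirement in its strictest form: privacy is pure, fairness is exact, and the algorithm never fails. The same paper gives a private learner for finite classes that is approximately fair with high probability. One might conclude that the conflict is an artifact of strict definitions.

Does it disappear when all the definitions are relaxed at once? To answer this, we must set aside problems on which accuracy already conflicts with privacy alone or with fairness alone. We therefore study distributions on which an optimal classifier is known before any data is seen, and on which exact fairness costs no accuracy.

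### 1.1 Our Contributions

First, we extend the theorem of Cummings et al. to approximate privacy, with the optimal probability. On almost every distribution over a finite domain, an $(\epsilon,\delta)$-private algorithm returns an exactly fair, non-trivial classifier with probability at most $\delta$ (Theorem 1).

Second, and this is our main result, we remove exactness as well (Theorem 2). Mixing an optimal classifier with a constant gives unfairness at most $\alpha$ and keeps an $\alpha$ fraction of the optimal advantage over constants. For every class of infinite Littlestone dimension, a private algorithm with $n$ samples beats this trade-off by a margin $\tau$ with worst-case probability at most
$$\frac{1-\tau}{2}\,n\delta .$$
The bound does not depend on $\epsilon$, and for thresholds it is attained whenever $n\delta\le1$. A corresponding bound holds when the algorithm sees the whole distribution.

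Third, we classify all hypothesis classes (Theorem 4). Suppose neighboring distributions are those within statistical distance $\zeta$. The least $\delta$ at which the trade-off can be beaten is $0$, $e^{-\Theta(1/\zeta)}$, $\Theta(\zeta)$ or a constant, and we identify the classes in each case. A $\delta$ of the same order suffices for full agnostic fair learning.

### 1.2 Related Work

Agarwal [2021] pointed out a gap in the proof of Cummings et al., and proved their statement for approximate fairness as well. That result applies even on small domains, but still requires pure privacy and fairness with probability one. Sanyal et al. [2022] identify these two requirements as drawbacks of both results. They prove lower bounds under approximate privacy for a different measure, accuracy discrepancy, on long-tailed data whose number of subpopulations grows with the sample. Our main theorem applies already at VC dimension one, where a non-private learner needs a constant number of samples.

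Pinzón et al. [2022] give distributions on which equal opportunity alone forces trivial accuracy. On ours it is free. On the positive side, Jagielski et al. [2019] give private algorithms for equalized odds, and Xue and Yu [2026] study private fair classification in a federated model.

Without fairness, private learnability is equivalent to finite Littlestone dimension [Alon et al., 2019, Bun et al., 2020]. The lower bounds for thresholds of Bun et al. [2015] and Alon et al. [2019] require $\delta=O(1/n^2)$ or smaller. Dharangutte and Sanyal [2026a] reach $\delta\le c/n$ for a constant $c$, at constant accuracy and confidence. Their later characterization of private sample complexity [2026b] pays one $\delta$ per record, as our bound does. These results concern problems where accuracy itself is hard. Ours concerns problems where accuracy needs no data, and it gives the exact success probability at every margin.

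Several of our tools are borrowed. Applying Ramsey's theorem to a private learner on a chain of thresholds is due to Alon et al. [2019]. We replace the rest of their argument with a second-moment bound on overlapping windows. The null-set argument in Theorem 1 resembles the one for private medians in Blum et al. [2013]. Algorithm 1 adapts the relabeling method of Beimel et al. [2015], Alon et al. [2020] and Li et al. [2025] to a fairness objective. Lemma 2 is an argument of the usual membership-inference type. Lemma 3 boosts a probabilistic representation [Beimel et al., 2019], an idea also used by Alon et al. [2024], with the potential function of Freund et al. [2003].

## 2 Preliminaries

A record $z=(x,a,y)$ consists of a feature $x$ in a countable set $F$, a group $a\in\{0,1\}$ and a label $y\in\{0,1\}$. Countability serves only to avoid questions of measurability. A classifier is a function $h:F\times\{0,1\}\to[0,1]$ giving the probability of predicting 1. We write $h_a=h(\cdot,a)$, and $\mu(g)$ for the mean of a function $g$ under a distribution $\mu$.

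A hypothesis class is a set $\mathcal H\subseteq\{0,1\}^F$. Since $x$ may contain a copy of $a$, this covers hypotheses that use the group. Algorithms may output any classifier, so our lower bounds apply in particular to algorithms that must output a member of $\mathcal H$.

### 2.1 Differential Privacy

We use both database models of Cummings et al. [2019].

1. With *distributional access*, the input is a distribution $D$ over records. Two inputs are neighbors if their total variation distance is at most $\zeta\in(0,1/2]$.
2. With *sample access*, the input is a list of $n$ records. Two inputs are neighbors if they differ in one record. Here $\mathcal A(D)$ denotes the output on $n$ independent draws from $D$.

**Definition 1** (Differential privacy [Dwork et al., 2006])**.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if, for all neighboring inputs $Z,Z'$ and all events $E$,
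$$\Pr[\mathcal A(Z)\in E]\le e^\epsilon\Pr[\mathcal A(Z')\in E]+\delta .$$

The following form of amplification by sampling connects the two models. It is proved in Appendix A.

**Lemma 1.** If $\mathcal A$ is $(\epsilon,\delta)$-private on $n$ samples, then $D\mapsto\mathcal A(D)$ is $(\epsilon',\,n\zeta\delta e^{\epsilon'})$-private with distributional access, where $\epsilon'=n\zeta e^\epsilon$.

### 2.2 Fairness and Accuracy

Let $P_{1a}$ be the probability that a record has label 1 and group $a$. Let $\gamma_{1a}(h)$ be the mean of $h$ over such records.

**Definition 2** (Equal opportunity [Hardt et al., 2016])**.** The unfairness of $h$ is $\Gamma(h)=|\gamma_{10}(h)-\gamma_{11}(h)|$. The classifier is exactly fair if $\Gamma(h)=0$.

The error of $h$ is $err(h)=\mathbb E|h(x,a)-y|$. Let $err_{\rm const}$ be the least error of a constant classifier, and $err_{\rm Bayes}$ the least error of any classifier. When these differ, the *relative advantage* of $h$ is
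$$\rho(h)=\frac{err_{\rm const}-err(h)}{err_{\rm const}-err_{\rm Bayes}} .$$
Non-trivial accuracy means $\rho(h)>0$. Mixing a Bayes classifier with the best constant, with weights $\alpha$ and $1-\alpha$, gives $\rho=\alpha$ and $\Gamma\le\alpha$. We call this *dilution*.

### 2.3 PAC Learning

An $(\alpha,\beta)$-learner for $\mathcal H$ receives independent examples $(x,c(x))$, for any $c\in\mathcal H$ and any distribution of $x$. With probability at least $1-\beta$, it outputs a binary function $h$ with $\Pr[h(x)\ne c(x)]\le\alpha$. We call $\mathcal H$ *purely learnable* if it has a $(1,0)$-private $(\alpha,\beta)$-learner for all $\alpha,\beta>0$.

We write $\mathrm{VC}(\mathcal H)\le \mathrm{Ldim}(\mathcal H)$ for the VC and Littlestone dimensions. We need two facts about the latter.

**Fact 1** (Shelah; see Alon et al. [2019])**.** If $\mathrm{Ldim}(\mathcal H)=\infty$, then for every $M$ there are points $u_1,\dots,u_M\in F$ and hypotheses $c_1,\dots,c_M\in\mathcal H$ such that $c_j(u_i)=1$ exactly when $i\ge j$. We call $u_1<\dots<u_M$ a *chain*.

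**Fact 2** ([Bun et al., 2020])**.** If $\mathrm{Ldim}(\mathcal H)=d<\infty$, then for $\alpha,\beta,\delta\in(0,1/2)$ there is a $(1,\delta)$-private $(\alpha,\beta)$-learner using $O_d(\log(1/(\beta\delta))/\alpha)$ examples.

Other standard tools are stated in Appendix A.

## 3 Exact Fairness with Approximate Privacy is Impossible

We start with exact fairness, where no assumption on the hypothesis class is needed.

**Theorem 1.** Let $F_0\subseteq F$ be finite, and let $\mathcal A$ be $(\epsilon,\delta)$-private with distributional access, where $\epsilon<\infty$. For Lebesgue-almost every distribution $D$ on $F_0\times\{0,1\}^2$,
$$\Pr_{h\sim\mathcal A(D)}\big[\Gamma(h)=0\text{ and }err(h)<err_{\rm const}\big]\le\delta .$$

*Proof.* We may restrict to distributions of full support. Let $E_D$ be the set of classifiers that are exactly fair on $D$ and non-constant on $F_0\times\{0,1\}$. It contains the event in the theorem. For a fixed $h$,
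$$P_{10}P_{11}\big(\gamma_{10}(h)-\gamma_{11}(h)\big)=\sum_{x,x'\in F_0}D(x,0,1)\,D(x',1,1)\,\big(h_0(x)-h_1(x')\big).$$
If $h$ is non-constant, the right side is a nonzero homogeneous polynomial in $D$. Its zeros form a null subset of the simplex. Hence $\{D:h\in E_D\}$ is null for every $h$.

Choose finitely many distributions $D_1,\dots,D_J$ such that every $D$ is a neighbor of one of them. By Fubini's theorem, almost every $D$ satisfies $\Pr[\mathcal A(D_j)\in E_D]=0$ for all $j$. For such a $D$, privacy gives $\Pr[\mathcal A(D)\in E_D]\le e^\epsilon\cdot0+\delta$. □

The bound is optimal. The algorithm that returns a most accurate fair classifier with probability $\delta$, and the constant 0 otherwise, is $(0,\delta)$-private. It attains the bound whenever a fair non-trivial classifier exists. If $|F_0|\ge2$, this happens on a non-empty open set. Indeed, take a distribution with $y=c(x)$ and $(a,y)$ uniform. Near it, $h(x,a)=c(x)\gamma_{1,1-a}(c)$ is exactly fair and has error near zero.

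## 4 Approximate Fairness with Approximate Privacy is Impossible

We now allow any amount of unfairness. In our hard distributions, group membership is a proxy for a qualification $c(x)$.

**Definition 3** (Proxy distributions)**.** Fix $\theta\in(0,1)$. Take $c\in\mathcal H$, distributions $\nu,\mu^+$ supported on $c^{-1}(1)$, and a distribution $\mu^-$ supported on $c^{-1}(0)$. The associated proxy distribution is the following mixture.

| Weight | Group | Feature | $\Pr[y=1]$ |
|---|---|---|---|
| $1/2$ | $0$ | $x\sim\nu$ | $1-\theta/2$ |
| $\theta/2$ | $1$ | $x\sim\mu^+$ | $1/2$ |
| $(1-\theta)/2$ | $1$ | $x\sim\mu^-$ | $0$ |

We write $\mathcal P_\theta(\mathcal H)$ for the set of these distributions.

Here $\Pr[y=1]=1/2$ and $P_{10}\ge P_{11}=\theta/4$. From $err(h)=\Pr[y=1]-\mathbb E[h\cdot(2y-1)]$ we get
$$err(h)=\frac12-\frac{1-\theta}{2}\,\rho(h),\qquad \rho(h)=\nu(h_0)-\mu^-(h_1),\qquad \Gamma(h)=|\nu(h_0)-\mu^+(h_1)| .$$
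In particular,
$$\rho(h)-\Gamma(h)\le \mathrm{sep}(h):=\mu^+(h_1)-\mu^-(h_1). \tag{1}$$

Any two of our three goals are easy on these distributions.

- *Privacy and accuracy.* The classifier $f(x,a)=1-a$ uses no data and has the Bayes error $\theta/2$. Its unfairness is 1.
- *Privacy and fairness.* A constant uses no data and is exactly fair.
- *Fairness and accuracy.* The hypothesis $c\in\mathcal H$ is exactly fair and also has the Bayes error.

Dilution of $f$ achieves $\rho=\Gamma=\alpha$ for any $\alpha\in[0,1]$, without data. We score an algorithm by its chance of doing better by a margin $\tau\in(0,1)$:
$$\mathrm{succ}_\tau(\mathcal A)=\inf_{D\in\mathcal P_\theta(\mathcal H)}\ \Pr_{h\sim\mathcal A(D)}\big[\rho(h)>\Gamma(h)+\tau\big].$$

**Theorem 2.** Let $\mathrm{Ldim}(\mathcal H)=\infty$, let $\theta,\tau\in(0,1)$, and let $\mathcal A$ be $(\epsilon,\delta)$-private with $\epsilon<\infty$. Then
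$$\mathrm{succ}_\tau(\mathcal A)\le\begin{cases}\dfrac{1-\tau}{2}\cdot\dfrac{\delta}{\zeta}+\delta&\text{with distributional access,}\\[2ex] \dfrac{1-\tau}{2}\cdot n\delta&\text{with $n$ samples.}\end{cases}$$

For example, take $\theta=\tau=0.02$. Then $\mathcal H$ contains an exactly fair classifier with error $1\%$. No private algorithm can guarantee error at most $44\%$ together with unfairness at most $0.1$ with probability above $n\delta/2$.

*Proof.* We first treat distributional access. We spread group 1 along a chain and cover its middle by windows of mass at most $\zeta$. If a window is hidden from the algorithm, Ramsey's theorem forces the output to be nearly flat across it. By privacy, revealing the window breaks flatness with probability at most about $\delta$. If the output is flat across every window, then $\mathrm{sep}(h)\le\tau$.

*Step 1: Blocks and windows.* Let $k=\lfloor(1-\tau)/(2\zeta)\rfloor+1$, so that $k\zeta>(1-\tau)/2$. For an integer $L$, put $\ell=\lfloor(1-\tau)L\rfloor+1\le L$. Since $\ell/L\to1-\tau$, we can fix $L$ so large that
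$$k\,(\zeta-1/L)\ge \ell/(2L). \tag{2}$$
Let $\xi=\ell/L-(1-\tau)>0$.

Let $r$ be any positive integer and $N=2Lr$. Split $\{1,\dots,N\}$ into consecutive blocks $B_1,\dots,B_{2L}$ of size $r$. Give each index in the lower half mass $(1-\theta)/N$, and each index in the upper half mass $\theta/N$. Every block has mass less than $1/(2L)$. The *central* blocks $B_{L-\ell+1},\dots,B_{L+\ell}$ have total mass $\ell/(2L)$.

Starting from the first central block, take the longest run of central blocks of mass at most $\zeta$, and call its union a *window*. Start the next window at the last block of this one, and continue until the last central block is covered. By (2) we have $\zeta>1/L$, so each window has at least two blocks.

A non-final window with its last block removed has mass greater than $\zeta-1/L$, and these shortened windows are disjoint. By (2), fewer than $k$ windows are non-final. Thus there are at most $k$ windows, and any two adjacent central blocks lie in a common window.

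*Step 2: The distributions.* By Fact 1, take a long chain with least point $x_\bot$, greatest point $x_\top$, and remaining points $C$. For an increasing tuple $\mathbf x=(x_1,\dots,x_N)$ from $C$, define a proxy distribution $D_{\mathbf x}$. In it, $\nu$ is the point mass at $x_\top$, while $\mu^-$ and $\mu^+$ are uniform on the lower and upper halves of $\mathbf x$. The records with feature $x_i$ then have exactly the mass given to index $i$.

For a window $W$, form $D^W_{\mathbf x}$ by replacing each feature $x_i$ with $i\in W$ by $x_\bot$ if $i\le N/2$, and by $x_\top$ otherwise. This distribution is a neighbor of $D_{\mathbf x}$, and it depends only on $(x_i)_{i\notin W}$.

*Step 3: Choosing the tuple.* For each window $W$, we color the subsets of $C$ of size $N-|W|+2$. List such a subset in increasing order. Read its first $\min W-1$ points and its last $N-\max W$ points as $(x_i)_{i\notin W}$. These determine $D^W_{\mathbf x}$. Call the two remaining points $u,u'$, and assign the color
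$$\Big\lfloor r\cdot\mathbb E_{h\sim\mathcal A(D^W_{\mathbf x})}\big[h_1(u)h_1(u')\big]\Big\rfloor\in\{0,\dots,r\}.$$
Apply Ramsey's theorem once for each window. If the chain is long enough, we obtain $N$ points that are homogeneous for all the colorings. Let $\mathbf x$ list them. Then for each $W$ there is a number $m_W\ge0$ such that
$$m_W\le\mathbb E_{h\sim\mathcal A(D^W_{\mathbf x})}\big[h_1(x_i)h_1(x_j)\big]\le m_W+1/r\qquad\text{for all distinct }i,j\in W. \tag{3}$$

*Step 4: Flatness.* Write $\bar h(B)=\frac1r\sum_{i\in B}h_1(x_i)$. Let $B,B'$ be distinct blocks in $W$, and let $h\sim\mathcal A(D^W_{\mathbf x})$. Expanding the square and using (3),
$$\mathbb E\big(\bar h(B)-\bar h(B')\big)^2\le\frac{2r+2r(r-1)(m_W+1/r)-2r^2m_W}{r^2}\le\frac4r .$$
Let $E_W$ be the event that $|\bar h(B)-\bar h(B')|>\xi/(2\ell)$ for some adjacent blocks in $W$. There are fewer than $2\ell$ such pairs. Markov's inequality therefore bounds the probability of $E_W$ under $\mathcal A(D^W_{\mathbf x})$ by $32\ell^3/(r\xi^2)$. By privacy and a union bound,
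$$\Pr\Big[\mathcal A(D_{\mathbf x})\in\bigcup_WE_W\Big]\le k\delta+\frac{32\,k\,e^\epsilon\ell^3}{r\,\xi^2}. \tag{4}$$

*Step 5: Conclusion.* Suppose no $E_W$ occurs. Then $\bar h$ differs by at most $\xi$ between any two central blocks. On $D_{\mathbf x}$ this gives
$$\mathrm{sep}(h)=\frac1L\sum_{j=1}^L\big(\bar h(B_{L+j})-\bar h(B_{L+1-j})\big)\le\frac{\ell\xi+L-\ell}{L}\le\tau .$$
By (1), the right side of (4) bounds $\mathrm{succ}_\tau(\mathcal A)$. The numbers $k,\ell,\xi$ do not depend on $r$. Letting $r\to\infty$ gives $\mathrm{succ}_\tau(\mathcal A)\le k\delta$, which proves the first bound.

Now let $\mathcal A$ use $n$ samples. For every $\zeta$, Lemma 1 and the first bound give
$$\mathrm{succ}_\tau(\mathcal A)\le n\delta\,\exp(n\zeta e^\epsilon)\Big(\frac{1-\tau}{2}+\zeta\Big).$$
Letting $\zeta\to0$ proves the second bound. □

The constants are the best possible, as we prove in Appendix B.

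**Proposition 1.** Let $\mathcal H$ be the class of thresholds $\mathbf 1[x\ge s]$ on $\mathbb Q$. If $n\delta\le1$, some $(0,\delta)$-private algorithm on $n$ samples has $\mathrm{succ}_\tau=(1-\tau)n\delta/2$. With distributional access, some $(0,\delta)$-private algorithm has $\mathrm{succ}_\tau=\min\{1,(1-\tau)\delta/(2\zeta)\}$.

The optimal sample algorithm simply exposes one random record with probability $n\delta$. No finite $\epsilon$ improves on it.

The proof of Theorem 2 bounds the probability that $\mathrm{sep}(h)>\tau$. About group 0, it uses only that the group is the same in all the distributions built from a chain. Changing that group extends the theorem to other fairness notions. Within group 0, give $(x,y)=(x_\top,1),(x_\top,0),(x_\bot,0)$ the following probabilities.

- *Equalized odds.* Use $\frac12,\ \frac{\theta}{4-2\theta},\ \frac{1-\theta}{2-\theta}$. Then $c$ also has the same false positive rate, $\theta/(2-\theta)$, in both groups. We have $\rho(h)=h_0(x_\top)-h_0(x_\bot)-(2-\theta)\mu^-(h_1)$, so (1) still holds.
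- *Demographic parity.* Use $\theta-\frac{\theta^2}{2},\ \frac{\theta^2}{2},\ 1-\theta$. Then $c$ accepts a $\theta$ fraction of each group. We have $\rho(h)=h_0(x_\top)-(h_0(x_\bot)+\mu^-(h_1))/\theta$. Hence $\rho(h)\le \mathrm{gap}(h)/\theta+\mathrm{sep}(h)$, where $\mathrm{gap}$ is the absolute difference in acceptance rates.

In both cases $c$ is a Bayes classifier, and so is the rule that accepts only $(x_\top,0)$. Diluting that rule attains the stated inequality with $\mathrm{sep}=0$.

The chain in the proof has tower-type length, so Theorem 2 says little about thresholds at a practical finite precision. With distributional access, a shattered set of size $O(1/\zeta)$ is already enough for fixed $\epsilon$ and $\tau$. The proof is in Appendix B.

**Lemma 2.** If $\mathrm{VC}(\mathcal H)\ge2K+2$ with $K\ge1$, then every $(\epsilon,\delta)$-private algorithm with distributional access satisfies
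$$\mathrm{succ}_\tau(\mathcal A)\le\delta+(1+e^\epsilon)\exp\big(-\tau^2\lfloor2\zeta K\rfloor/8\big).$$

## 5 Approximate Fairness for Every Privately Learnable Class

We next show that the assumption on $\mathcal H$ in Theorem 2 is necessary. Following Cummings et al. [2019], put $u(h)=err(h)+\Gamma(h)$ and $OPT=\inf_{c\in\mathcal H}u(c)$. Let $P$ be a known lower bound on $P_{10}$ and $P_{11}$.

For a sample $Z$ of size $n_1$, let $Z_{1a}$ be its positive records in group $a$, and let $err^Z$ be its empirical error. Define
$$\hat\gamma_a(c)=\frac{\sum_{(x,a,1)\in Z_{1a}}c(x)}{\max\{|Z_{1a}|,\ n_1P/2\}},\qquad \hat u(c)=err^Z(c)+|\hat\gamma_0(c)-\hat\gamma_1(c)| .$$
For a labeling $\sigma$ of a list of features that is realized by $\mathcal H$, let $\hat u(\sigma)$ be the minimum of $\hat u(c)$ over the $c\in\mathcal H$ that agree with $\sigma$.

**Algorithm 1** Fair Relabeling

*Input:* a sample, and a learner $\mathcal L$ that takes $m$ examples.

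1. Split the sample into $3m$ batches of $\lceil4e/\epsilon\rceil$ records each, and a remainder $Z$ of size $n_1$.
2. Form a list $T$ by taking the feature of one uniformly random record from each batch.
3. Among the labelings of $T$ realized by $\mathcal H$, draw $\sigma$ with probability proportional to $\exp(-\epsilon\hat u(\sigma)/(2\Delta))$, where $\Delta=9/(n_1P)$.
4. Run $\mathcal L$ on $m$ independent uniform draws from the labeled list $(T,\sigma)$, and return its output.

**Theorem 3.** Let $v=\mathrm{VC}(\mathcal H)\in[1,\infty)$, $\alpha,\beta,P\in(0,1)$, $\epsilon\in(0,1]$ and $\delta\in[0,1)$. Put $\alpha_0=\alpha P/12$. Let $\mathcal L$ be a $(1,\delta)$-private $(\alpha_0,\beta/4)$-learner that takes $m\ge C_0(v\ln(1/\alpha_0)+\ln(4/\beta))/\alpha_0$ examples, where $C_0$ is an absolute constant. Then Algorithm 1 is $(\epsilon,\delta)$-private. Given
$$n=O\left(\frac m\epsilon+\frac{v+\ln(4/\beta)}{\alpha^2P}+\frac{v\ln m+\ln(4/\beta)}{\epsilon\alpha P}\right)$$
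samples from any $D$ with $P_{10},P_{11}\ge P$, it returns $h$ with $u(h)\le OPT+\alpha$ with probability at least $1-\beta$.

The proof is in Appendix C. The lower bound on $m$ can always be met by letting $\mathcal L$ ignore examples. By Fact 2, the theorem applies to every class of finite Littlestone dimension $d$ when $\delta>0$.

Moran and Yan [2026] give a learner with $m=O((d\log(d/(\alpha_0\delta))+\log(4/\beta))/\alpha_0)$. With it, the sample size is $\tilde O\big(v/(\alpha^2P)+d/(\epsilon\alpha P)\big)$. This replaces the factor $\ln|\mathcal H|$ in Theorem 2 of Cummings et al. by dimensions, although the output need not lie in $\mathcal H$. We do not use this refinement below.

## 6 The Least $\delta$ for Every Hypothesis Class

Fix $\theta,\tau,q\in(0,1)$ and $0<\epsilon<\infty$, and let $\mathcal H$ contain a non-constant function. Let $\delta^*(\zeta)$ be the infimum of those $\delta$ for which some $(\epsilon,\delta)$-private algorithm with distributional access has $\mathrm{succ}_\tau\ge q$.

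**Theorem 4.** For all sufficiently small $\zeta$, the following holds, with constants independent of $\zeta$.

| Case | Hypothesis class | $\delta^*(\zeta)$ |
|---|---|---|
| 1 | purely learnable | $0$ |
| 2 | $\mathrm{Ldim}<\infty$, not purely learnable | $\exp(-\Theta(1/\zeta))$ |
| 3 | $\mathrm{VC}<\infty$, $\mathrm{Ldim}=\infty$ | $\Theta(\zeta)$ |
| 4 | $\mathrm{VC}=\infty$ | $q$ |

For any fixed $\alpha,P>0$, the upper bounds also hold for the task of achieving $u(h)\le OPT+\alpha$ with probability $q$ on all distributions with $P_{10},P_{11}\ge P$. With sample access, cases 1–3 hold with $1/n$ in place of $\zeta$.

All four cases occur. Examples are, in order, finite classes, the disjoint union over primes $p$ of the lines in $\mathbb F_p^2$ [Feldman and Xiao, 2015], thresholds, and all subsets of $\mathbb N$. We need one more lemma, proved in Appendix C.

**Lemma 3.** Let $p>0$ and $\tau\in(0,1)$, and let $\Pi$ be a distribution over functions $g:F\to[0,1]$. Suppose that
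$$\Pr_{g\sim\Pi}[\mu^+(g)-\mu^-(g)>\tau]\ge p$$
whenever $c\in\mathcal H$ and $\mu^+,\mu^-$ are supported on $c^{-1}(1),c^{-1}(0)$ respectively. Then $\mathcal H$ is purely learnable.

*Proof of Theorem 4.* On a proxy distribution, $OPT=\theta/2$ and
$$u(h)-OPT=\tfrac{1-\theta}{2}(1-\rho(h))+\Gamma(h)\ge\tfrac{1-\theta}{2}\big(1-\rho(h)+\Gamma(h)\big).$$
Thus the agnostic guarantee with $P=\theta/4$ and $\alpha=(1-\theta)(1-\tau)/4$ implies $\mathrm{succ}_\tau\ge q$. It suffices to prove the upper bounds for the agnostic task.

*Upper bounds.* In cases 1 and 2 the VC dimension is finite. Theorem 3 gives a $(1,\delta)$-private algorithm on $n_0$ samples. In case 1, $\delta=0$ and $n_0=O(1)$. In case 2, $n_0=O(\log(1/\delta))$ by Fact 2. By Lemma 1, this algorithm is $(\epsilon,\delta)$-private with distributional access once $n_0\zeta\le\min\{\epsilon,1\}/3$. This gives both upper bounds. With sample access, apply Theorem 3 directly.

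In case 3, uniform convergence shows that minimizing $\hat u$ on $n_0=O(1)$ samples solves the task without privacy. Drawing these samples from the input distribution is $(0,n_0\zeta)$-private. Choosing them at random, without replacement, from $n$ records is $(0,n_0/n)$-private.

In case 4, return a hypothesis with $u\le OPT+\alpha$ with probability $q$, and the constant 0 otherwise. This is $(0,q)$-private.

*Lower bounds.* Case 3 follows from Theorem 2. Case 4 follows from Lemma 2 with $K\to\infty$.

For case 2, let $\mathcal A$ be $(\epsilon,\delta)$-private with $\mathrm{succ}_\tau\ge q$, and fix one input. Every other input is reached from it in $k$ neighbor steps, where $k=\lceil1/\zeta\rceil$ for distributions and $k=n$ for samples. Let $\Pi$ be the law of $h_1$ on the fixed input. Given $\mu^+$ and $\mu^-$, consider the proxy distribution with $\nu=\mu^+$. By (1) and group privacy,
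$$\Pr_{g\sim\Pi}[\mu^+(g)-\mu^-(g)>\tau]\ge qe^{-k\epsilon}-k\delta .$$
Since $\mathcal H$ is not purely learnable, Lemma 3 shows that the right side is not positive. Hence $\delta\ge qe^{-k\epsilon}/k=e^{-O(k)}$. □

## A Standard Tools

**Ramsey's theorem** [Ramsey, 1930]. For all $j,r,N$ there is an $M$ such that every $r$-coloring of the $j$-subsets of an $M$-set has a homogeneous $N$-subset, that is, one whose $j$-subsets all have the same color.

**Hoeffding's inequalities** [Hoeffding, 1963]. The average of $r$ independent variables in $[-1,1]$ exceeds its mean by $t$ with probability at most $e^{-rt^2/2}$. The same holds for $r$ draws without replacement. If $X\in[0,1]$, then $\mathbb Ee^{\lambda X}\le e^{\lambda\mathbb EX+\lambda^2/8}$ for all real $\lambda$.

**VC bounds** [Anthony and Bartlett, 1999, Anthony and Shawe-Taylor, 1993]. A family of sets of VC dimension $v$ has at most $(m+1)^v$ traces on $m$ points. With $O((v+\ln(1/\beta))/\alpha^2)$ independent points, all its empirical frequencies are within $\alpha$ of their probabilities, except with probability $\beta$. With $m$ independent points, the chance that some set has probability above $\gamma$ and frequency at most $\gamma/2$ is at most $4(2m+1)^ve^{-\gamma m/16}$.

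**Exponential mechanism** [McSherry and Talwar, 2007]. Let a loss on a finite set $R$ change by at most $\Delta$ between neighboring inputs. Sampling with weights $\exp(-\epsilon\cdot\text{loss}/(2\Delta))$ is $(\epsilon,0)$-private. With probability at least $1-\beta$, the sampled loss is within $(2\Delta/\epsilon)\ln(|R|/\beta)$ of the minimum. In particular, a finite class has a purely private agnostic learner whose sample size depends on the class only through its cardinality [Kasiviswanathan et al., 2011].

**Group privacy.** If $Z$ and $Z'$ are joined by $k$ neighbor steps, iterating Definition 1 gives $\Pr[\mathcal A(Z)\in E]\le e^{k\epsilon}(\Pr[\mathcal A(Z')\in E]+k\delta)$.

*Proof of Lemma 1.* Suppose $\varphi$ takes values in $[0,1]$ and satisfies $\varphi(z)\le e^\epsilon\varphi(z')+\delta$ for all $z,z'$. If $D$ and $D'$ are within total variation distance $\zeta$, then
$$D(\varphi)\le D'(\varphi)+\zeta\sup\varphi\le(1+\zeta e^\epsilon)D'(\varphi)+\zeta\delta. \tag{5}$$
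Fix an event $E$. Let $p_i$ be its probability when the first $i$ records are drawn from $D$ and the rest from $D'$. Apply (5) to the conditional probability of $E$ given the $i$-th record. This gives $p_i\le(1+\zeta e^\epsilon)p_{i-1}+\zeta\delta$. Hence $p_n\le e^{\epsilon'}(p_0+n\zeta\delta)$. □

## B Proofs for Section 4

*Proof of Proposition 1.* For $s\in\mathbb Q$ and $t\in[0,1]$, define
$$h^{s,t}(x,0)=1,\qquad h^{s,t}(x,1)=\mathbf 1[x>s]+t\,\mathbf 1[x=s].$$
On a proxy distribution, group 1 has feature law $\mu=\theta\mu^++(1-\theta)\mu^-$. The classifier $h^{s,t}$ accepts a fraction $U=\mu(\{x>s\})+t\mu(\{s\})$ of this group. If $s\sim\mu$ and $t$ is uniform, then $U$ is uniform on $[0,1]$. The support of $\mu^+$ lies above that of $\mu^-$, so
$$\rho(h^{s,t})-\Gamma(h^{s,t})=\min\Big\{\frac U\theta,\ \frac{1-U}{1-\theta}\Big\}.$$
This exceeds $\tau$ exactly when $U\in(\theta\tau,\,1-(1-\theta)\tau)$, an interval of length $1-\tau$.

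With sample access, select a uniformly random record with probability $n\delta$. If it is in group 1 and has feature $s$, output $h^{s,t}$ with $t$ uniform. In all other cases output 0. Each record is read with probability $\delta$, so the algorithm is $(0,\delta)$-private. It succeeds with probability $n\delta\cdot\frac12\cdot(1-\tau)$.

With distributional access, map a record to its feature $s$ if it is in group 1, and otherwise to $s=-\infty$. Attach an independent uniform $t$, and let $m_D$ be the law of $(s,t)$. Set $h^{-\infty,t}=0$. Order the pairs by decreasing $s$, then by increasing $t$. Put $u_1=\theta\tau/2$ and $u_2=(1-(1-\theta)\tau)/2$. Let $I_D$ be the set of pairs whose predecessors have $m_D$-mass in $(u_1,u_2)$. It has mass $w=(1-\tau)/2$.

Let $\kappa=\min\{\delta/\zeta,1/w\}$. With probability $\kappa w$, draw $(s,t)$ from $m_D$ conditioned on $I_D$ and output $h^{s,t}$. Otherwise output 0. On a proxy distribution this succeeds with probability $\kappa w$, as claimed.

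For neighbors $D,D'$, the measure $m_D\wedge m_{D'}$ has mass at least $1-\zeta$. The initial segments preceding $I_D$ and $I_{D'}$ are nested, so this measure gives their union mass at most $u_1$. Likewise, it gives the union of the two final segments mass at most $1-u_2$. It therefore gives $I_D\cap I_{D'}$ mass at least $w-\zeta$. The two output laws are within total variation distance $\kappa\zeta\le\delta$. □

*Proof of Lemma 2.* Let $r=\lfloor2\zeta K\rfloor\le K$. We may assume $r\ge1$. Name the shattered points $x_\top,x_\bot$ and $x_i^0,x_i^1$ for $i\le K$. Draw $\omega$ uniformly from $\{0,1\}^K$. Let $D_\omega$ be the proxy distribution with $\nu$ concentrated at $x_\top$, with $\mu^+$ uniform on the points $x_i^{\omega_i}$, and with $\mu^-$ uniform on the points $x_i^{1-\omega_i}$. Then $\mathrm{sep}(h)$ is the average of the numbers
$$d_i=h_1(x_i^{\omega_i})-h_1(x_i^{1-\omega_i})\in[-1,1].$$

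Independently, draw a uniformly random $r$-subset $W$ of the indices. Let $E$ be the event that the average of $d_i$ over $W$ exceeds $\tau/2$. For $h\sim\mathcal A(D_\omega)$, the set $W$ is independent of $(\omega,h)$. Hoeffding's inequality without replacement gives
$$\Pr[E]\ge\Pr[\mathrm{sep}(h)>\tau]-e^{-r\tau^2/8}.$$

Form $D^W_\omega$ by replacing $x_i^{\omega_i}$ with $x_\top$ and $x_i^{1-\omega_i}$ with $x_\bot$, for each $i\in W$. This moves mass $r/(2K)\le\zeta$, and the result does not depend on $(\omega_i)_{i\in W}$. Conditioned on $W$ and on $h\sim\mathcal A(D^W_\omega)$, the $d_i$ with $i\in W$ are independent with mean zero. On this input, $E$ has probability at most $e^{-r\tau^2/8}$.

Apply privacy for each fixed $(\omega,W)$ and average. On input $D_\omega$ we get $\Pr[E]\le e^\epsilon e^{-r\tau^2/8}+\delta$. Combining the two bounds on $\Pr[E]$, some fixed $\omega$ satisfies $\Pr[\mathrm{sep}(h)>\tau]\le\delta+(1+e^\epsilon)e^{-r\tau^2/8}$. The lemma follows from (1). □

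## C Proofs for Sections 5 and 6

*Proof of Theorem 3.*

*Privacy for a record of $Z$.* Changing the record changes the numerator and the denominator of each $\hat\gamma_a(c)$ by at most 1. The ratio lies in $[0,1]$ and the denominator is at least $n_1P/2$, so the ratio changes by at most $4/(n_1P)$. Thus $\hat u(c)$, and with it $\hat u(\sigma)$, changes by at most $\Delta$. Given $T$, step 3 is an exponential mechanism and step 4 is post-processing.

*Privacy for a record of a batch.* Fix $Z$. By Lemma 1 with $\zeta=1/(3m)$, step 4 is $(e/3,\ \delta e^{e/3}/3)$-private as a function of the labeled list. In particular it is $(1,\delta)$-private.

Let $T,T'$ differ in one position, and let $\pi$ be a realized labeling of their common positions. Put $w(\pi)=\exp(-\epsilon\hat u(\pi)/(2\Delta))$. On either list, $\pi$ has one or two extensions, and the largest of their weights equals $w(\pi)$. Their total weight lies in $[w(\pi),2w(\pi)]$. The probabilities that $\sigma$ extends $\pi$ under $T$ and under $T'$ are therefore within a factor of 4.

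Given $\pi$, the two labeled lists differ in at most one record. So steps 3 and 4 together are $(1+\ln4,\delta)$-private as a function of $T$. Changing a record in a batch changes the law of one coordinate of $T$ by at most $\epsilon/(4e)$ in total variation. By (5), the resulting multiplicative factor is at most $1+\epsilon\le e^\epsilon$, and the additive term is at most $\delta$.

*Accuracy.* We show that each of the following fails with probability at most $\beta/4$.

1. For all $c\in\mathcal H$, $|\hat u(c)-u(c)|\le\alpha/8$.
2. $\hat u(\sigma)\le\min_{c\in\mathcal H}\hat u(c)+\alpha/4$.
3. The output $h$ disagrees with $\sigma$ on at most $3m\alpha_0$ entries of $T$.
4. Every $c\in\mathcal H$ that disagrees with $h$ on at most $3m\alpha_0$ entries of $T$ has $\Pr_D[h\ne c]\le3\alpha_0$.

For the first, a Chernoff bound gives $|Z_{1a}|\ge n_1P/2$ for both groups. Given the groups and labels, the features in $Z_{1a}$ are independent draws from the corresponding conditional law. Apply uniform convergence with accuracy $\alpha/24$ to the error and to both rates.

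The second is the guarantee of the exponential mechanism over at most $(3m+1)^v$ labelings. The third is the guarantee of $\mathcal L$ on the uniform distribution over $(T,\sigma)$, which is realized by a member of $\mathcal H$.

For the fourth, condition on the positions drawn in step 4, the features at those positions, and the coins of $\mathcal L$. Whatever $\sigma$ is, $h$ then lies in a fixed list of at most $(m+1)^v$ functions. Choose $2m$ positions of $T$ that were not drawn. Their features are still independent draws from $D$. For each $h$ in the list, the sets $\{h\ne c\}$ with $c\in\mathcal H$ form a family of VC dimension $v$. A violation gives such a set with probability above $3\alpha_0$ and frequency at most $3\alpha_0/2$ on the $2m$ features. This has probability at most
$$4(m+1)^v(4m+1)^ve^{-3\alpha_0m/8},$$
which is at most $\beta/4$ when $C_0$ is large enough.

Suppose all four statements hold. Take $c\in\mathcal H$ agreeing with $\sigma$ such that $\hat u(c)=\hat u(\sigma)$. The first two give $u(c)\le OPT+\alpha/2$. The last two give $\Pr_D[h\ne c]\le3\alpha_0$. Hence $u(h)\le u(c)+3\alpha_0+3\alpha_0/P\le OPT+\alpha$. □

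*Proof of Lemma 3.* Fix $\alpha,\beta\in(0,1)$, and choose an integer $R$ with $e^{2-\tau^2R/2}\le\alpha/2$. Let $c\in\mathcal H$, and let $\mu$ be a feature distribution. If $c$ is constant on the support of $\mu$, a constant classifier has error zero. Otherwise let $\mu^+,\mu^-$ be $\mu$ conditioned on $c=1$ and on $c=0$.

Draw $g_1,\dots,g_R$ independently from $\Pi$. Put $\lambda=2\tau$ and $S_t=g_1+\dots+g_t$, and define
$$\Phi_t=\mu^+(e^{-\lambda S_t})\,\mu^-(e^{\lambda S_t}),\qquad\Phi_0=1 .$$
Let $\mu_t^\pm$ be $\mu^\pm$ reweighted in proportion to $e^{\mp\lambda S_{t-1}}$. Given the past, with probability at least $p$ we have $\mu_t^+(g_t)-\mu_t^-(g_t)>\tau$. In that case Hoeffding's bound on exponential moments gives
$$\Phi_t/\Phi_{t-1}=\mu_t^+(e^{-\lambda g_t})\,\mu_t^-(e^{\lambda g_t})\le e^{-\lambda\tau+\lambda^2/4}=e^{-\tau^2}.$$
So $\Phi_R\le e^{-\tau^2R}$ with probability at least $p^R$.

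On this event, choose $s$ such that
$$e^{\lambda s}\mu^+(e^{-\lambda S_R})=e^{-\lambda s}\mu^-(e^{\lambda S_R})=\sqrt{\Phi_R}.$$
Since $0\le S_R\le R$, we have $s\in[0,R]$. By Markov's inequality, the classifier $\mathbf 1[S_R>\lfloor s\rfloor]$ errs with probability at most $\sqrt{\Phi_R}$ under $\mu^+$, and at most $e^\lambda\sqrt{\Phi_R}$ under $\mu^-$. Its error under $\mu$ is at most $\alpha/2$.

The learner draws $\lceil p^{-R}\ln(2/\beta)\rceil$ independent copies of $S_R$. It lists the classifiers $\mathbf 1[S_R>j]$ for every copy and every $j\in\{0,\dots,R\}$, together with the two constants. This list has a fixed finite size and does not depend on the data. With probability at least $1-\beta/2$, it contains a classifier of error at most $\alpha/2$. Running the purely private agnostic learner on the list, with parameters $\alpha/2$ and $\beta/2$, gives a $(1,0)$-private $(\alpha,\beta)$-learner for $\mathcal H$. □
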